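# Imaginary-Noise Guidance: Polynomial-Time Weighted Sampling for Weak Analytic Weights under Bounded Denoising Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a pretrained score-based generative model (SGM) for a distribution $p$ on $\mathbb R^d$, weighted sampling asks for a draw from $q\propto wp$ without further training. We give a polynomial-time sampler for a class of weights that may be non-quadratic, non-log-concave, of full rank, and at KL distance of order $d$ from the base. The base must have bounded conditional covariance at one noise level $\sigma$, and its denoiser must be uniformly accurate. The log-weight must extend holomorphically, with a small enough gradient, to complex perturbations a constant factor larger than that noise. Under these conditions we prove that $w$ is the Gaussian blur of a positive function, up to a small uniform relative error. The log-gradient of that function is computed by evaluating $\nabla\log w$ under *imaginary* noise. The sampler uses no Hessians, importance weights or resampling, and it is accurate in total variation up to the usual early stopping. In the sup norm, the required analyticity is optimal up to a constant: width $C\sigma\sqrt{\log d}$ gives polynomial cost, whereas width $c\sigma\sqrt{\log d}$ can force $\exp(d^{0.9})$ calls to a nearly exact denoiser.

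## 1. Introduction

A pretrained SGM is often asked to serve a distribution other than the one it learned. Given a base distribution $p$ and a positive weight $w$, the target is
$$q(dx)=\frac{w(x)\,p(dx)}{\int w\,dp}.$$
Guidance methods add an estimate of the missing score term to the backward diffusion [2]. Kim, Lee, Kim and de Veciana [1] compute such an estimate without Hessians or particles. They bound its error through the trace of the conditional covariance of the clean sample, and they damp the guidance where the bound is large. This is inexpensive, but it does not remove the bias. Particle methods [3] are consistent, but come with no general polynomial bound on the number of particles.

Some restriction is unavoidable, since the general problem is intractable [4]. Polynomial-time guarantees are known for linear and convex low-dimensional log-weights [6, 7], and for quadratic log-weights under conditions on the base [5, 8]. The closest result is due to Bruna and Han [5]. It treats multimodal bases with bounded conditional covariance, and it relies on a Gaussian identity that is special to quadratics.

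We address two questions: (i) does bounded conditional covariance make *nonquadratic* weights of full rank tractable, and (ii) which property of the weight decides this?

**Algorithmic Design and Theoretical Development.** We show that a log-weight which is analytic and weak on a sufficiently wide complex neighborhood has a positive approximate Gaussian deconvolution. Its log-gradient can be computed in polynomial time (Theorem 1). Given a uniformly accurate denoiser, this yields a polynomial-time sampler for every base satisfying the covariance bound (Theorem 2). The base may be singular and have exponentially many modes, and no randomness of the weight is assumed. To our knowledge, this is the first such guarantee for a general class of full-rank log-weights beyond quadratics.

**Optimality of the Analytic Width.** A small Hessian on real space is not enough. We give a weight that is analytic on a slightly narrower strip, and for which no algorithm with a nearly exact denoiser is efficient (Theorem 3). In the sup norm, the two results locate the critical width at order $\sigma\sqrt{\log d}$.

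## 2. Background on SGMs

Let $X\sim p$, and let $G\sim\mathcal N(0,I_d)$ be independent of $X$. After division by $\sqrt{\bar\alpha(t)}$, the variance-preserving forward process has the law $p_\sigma$ of $X+\sigma G$, where $\sigma^2=(1-\bar\alpha(t))/\bar\alpha(t)$. Access to the score is equivalent to access to the denoiser $m_\sigma(y)=\mathbb E[X\mid X+\sigma G=y]$. Tweedie's formulas read
$$m_\sigma(y)=y+\sigma^2\nabla\log p_\sigma(y),\qquad \nabla m_\sigma(y)=\sigma^{-2}\operatorname{Cov}(X\mid X+\sigma G=y).\tag{1}$$
The unguided backward diffusion, started from $y$ at level $\sigma$, samples the conditional law $p(\cdot\mid y)$.

We write $|\cdot|$ for the Euclidean norm. A pretrained denoiser $\hat m$ has **accuracy $\varepsilon_{\rm sc}$** if $|\hat m_\varsigma(y)-m_\varsigma(y)|\le\varepsilon_{\rm sc}$ for all points $y$ and noise levels $\varsigma$.

Fix a closed convex set $\mathcal X\subseteq\mathbb R^d$ containing the origin and the support of $p$. Fix also an $\ell_\nu$ norm $\|\cdot\|$ on $\mathbb C^d$ with $2\le\nu\le\infty$, and put
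$$\gamma=\mathbb E\|G\|,\qquad \Omega_b=\{x+z:x\in\mathcal X,\ z\in\mathbb C^d,\ \|z\|<b\},\qquad D_b=\Omega_b\cap\mathbb R^d.$$
Thus $\gamma\le\sqrt d$ for $\nu=2$, and $\gamma\le\sqrt{2\log 2d}$ for $\nu=\infty$. Dot products on $\mathbb C^d$ are bilinear.

## 3. Weighted Sampling via Imaginary Noise

Suppose that a function $\tilde w\ge0$ satisfies
$$\mathbb E\,\tilde w(x+\sigma G)=w(x).\tag{2}$$
Draw $Y$ with density proportional to $\tilde w\,p_\sigma$, and denoise it with no guidance. By Fubini's theorem, the result has law $q$. Bruna and Han [5] use this principle for Gaussian weights, where $\tilde w$ is explicit.

In general, the formal solution of (2) is $\tilde w(y)=\mathbb E\,w(y+i\sigma G)$. This integral may diverge or be negative, and its cancellations can be exponential in $d$.

**Design Overview.** The method has two components. (i) *Deconvolved guidance.* We work with $\log\tilde w$, whose gradient can be estimated by a bounded random vector. (ii) *Single-level scheduling.* We apply all the guidance at one noise level, where the noised base is strongly log-concave.

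### 3.1 The Deconvolved Guidance

Let $r=\log w$. Define $V_0=r$ and
$$(n+1)V_{n+1}=\tfrac12\Delta V_n+\tfrac12\sum_{j+k=n}\nabla V_j\cdot\nabla V_k.\tag{3}$$
These are the coefficients of the formal series $\log(e^{s\Delta/2}w)$ in powers of $s$. We truncate the series at order $N$ and evaluate it at negative time:
$$\tilde r=\sum_{n=0}^N(-\sigma^2)^nV_n.$$

The algorithm never computes the $V_n$. Fix a horizon $S$ and a step $h$, and let $\rho=e^{-h}$. Starting from $\hat A_0=0$ and $\hat\xi_0\sim\mathcal N(0,I)$, iterate
$$\boxed{\begin{aligned}\hat A_{k+1}&=\rho\hat A_k+(1-\rho)\,\nabla r\big(y+i\sigma\hat\xi_k-\sigma^2\hat A_k\big),\\ \hat\xi_{k+1}&=\rho\hat\xi_k+\sqrt{1-\rho^2}\,G_k,\end{aligned}}\tag{4}$$
with fresh standard Gaussians $G_k$. The guidance $\hat g(y)$ is the average of $\operatorname{Re}\hat A_{S/h}$ over $1/h$ independent runs.

### 3.2 Approximation Accuracy

**Assumption 1** (Analytic log-weight). The function $r$ is holomorphic on $\Omega_a$, real on $D_a$, and satisfies $\|\nabla r\|\le\eta$ on $\Omega_a$. Outside $\Omega_a$, the gradient oracle may return any vector of norm at most $\eta$.

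**Theorem 1** (Positive deconvolution). *There are absolute constants $C_0$ and $R\in\mathbb N$ with the following property. Suppose that Assumption 1 holds, that $N\ge\log(d(2+\sigma\eta))$ is an integer, and that*
$$a\ \ge\ C_0\,\sigma\big(\gamma+\sqrt N+\sigma\eta\big).\tag{5}$$
*Put $D=D_{a/8}$, $\tilde w=e^{\tilde r}\mathbf 1_D$, $S=\lceil4N\log R\rceil$ and $h=R^{-2N}$. Then:*

1. *For every $x\in\mathcal X$, $\ \big|\mathbb E\,\tilde w(x+\sigma G)/w(x)-1\big|\le e^{-N}$.*
2. *On $D$, $\ -\frac1{4\sigma^2}I\preceq\nabla^2\tilde r\preceq\frac1{4\sigma^2}I$.*
3. *For every $y\in D$, $\ \mathbb E|\hat g(y)-\nabla\tilde r(y)|\le e^{-N}/\sigma$.*

All three theorems are proved in Appendix B.

**Remark 1** (A nonlinear Hubbard–Stratonovich transform). Condition (5) asks that the complex neighborhood contain a constant multiple of a typical noise vector, and of the displacement $\sigma^2\nabla r$. Parts 1 and 2 then express $w(x)e^{|x|^2/2\sigma^2}$ as a strongly log-concave mixture of linear exponentials. The relative error is $e^{-N}$, even when $\log w$ varies by order $d$.

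### 3.3 Single-Level Scheduling

**Assumption 2** (Bounded denoising uncertainty). For some $\sigma>0$ and all $y\in\mathbb R^d$,
$$\operatorname{Cov}(X\mid X+\sigma G=y)\preceq\tfrac12\sigma^2I.$$
We write $B$ for an upper bound on $|m_\sigma(0)|/\sigma$.

This bounds the largest eigenvalue of the covariance whose trace appears in [1]. It concerns only one noise level.

Starting from $\hat Y_0=0$, and with fresh randomness at each step, run $S/h$ steps of
$$\boxed{\hat Y_{k+1}=\rho\hat Y_k+(1-\rho)\big(\hat m_\sigma(\hat Y_k)+\sigma^2\hat g(\hat Y_k)\big)+\sigma\sqrt{1-\rho^2}\,G_k.}\tag{6}$$
Then run the unguided backward diffusion from $\hat Y_{S/h}$, discretized as in Appendix B.3.

**Theorem 2** (Polynomial-time weighted sampling). *Let $0<\varepsilon\le1/2$. Suppose that Assumptions 1 and 2 hold, and that (5) holds with*
$$N=\big\lceil\log\big(20\,d\,(2+B+\sigma\eta)/\varepsilon\big)\big\rceil.$$
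*Suppose also that the denoiser has accuracy $\sigma\varepsilon^2/(20\sqrt d)$. Then the output law $\hat q$ satisfies*
$$\operatorname{TV}\big(\hat q,\ q*\mathcal N(0,\varepsilon^2\sigma^2I/d)\big)\le\varepsilon.$$
*The numbers of denoiser calls, gradient calls and arithmetic operations are polynomial in $d$, $1+B$, $1+\sigma\eta$ and $1/\varepsilon$.*

The final convolution is the usual early stopping, which is needed because $p$ may be singular. It moves a sample by $\varepsilon\sigma$ in root mean square.

**Remark 2** (Real gradients suffice). The proof uses $\nabla r$ in (4) only at points $x+iv$ with $x\in D_{a/4}$, $v$ real and $\|v\|\le a/8$. Interpolate $\lambda\mapsto\nabla r(x+\lambda v)$ at $k$ nodes in $[-1,1]$. Hermite's remainder formula on the circle $|\lambda|=5$ bounds the error at $\lambda=i$ by $2\eta(\sqrt2/4)^k$. Since (4) is a contraction, each complex evaluation can be replaced by $O(N)$ real ones, followed by clipping to norm $\eta$.

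### 3.4 Necessity of the Analytic Width

In this subsection $\sigma=1$, $\mathcal X=\mathbb R^d$, and $\|\cdot\|$ is the sup norm.

**Theorem 3** (Lower bound). *There is an absolute constant $C$ with the following property. Let $a\ge1$ and $0<\eta\le1$, and suppose that*
$$\Theta:=d\,\eta^2\exp\!\big(-Ca\big(a+\sqrt{\log(1/\eta)}\big)\big)\ \ge\ 1.$$
*There are a log-weight $r(x)=\beta\sum_j\cos(\omega x_j)$ satisfying Assumption 1 and a finite family of bases such that:*

1. *Every base in the family has conditional covariance at most $I/2$ at every point and every noise level, and satisfies Assumption 2 with $B=1$.*
2. *Consider any randomized algorithm that knows $w$ and makes at most $e^\Theta$ denoiser calls. For some base in the family and some denoiser of accuracy $e^{-\Theta}$, its output is at total variation distance at least $0.8$ from $q*\mathcal N(0,\varsigma^2I)$, for every $0\le\varsigma\le1/2$.*

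**Remark 3** (The threshold). Fix $\eta=1$ and a constant $\varepsilon$. Width $C'\sqrt{\log d}$ gives polynomial cost by Theorem 2. Width $c\sqrt{\log d}$ forces cost $\exp(d^{1-Cc^2})$ by Theorem 3.

At width $a=1$, the cost is superpolynomial already for $\eta=d^{-1/2+\alpha}$, with any fixed $\alpha\in(0,1/2)$. By Cauchy's estimate, the real Hessian of that log-weight has operator norm at most $\eta$. So the tractability of weak quadratic weights does not extend to all weights with a small Hessian.

## 4. Applications

Assumption 2 holds with $\sigma$ independent of $d$ for the following bases:

- products of arbitrary distributions on orthogonal blocks, each within a ball of radius $\sigma/\sqrt2$, where the blocks and their orientation may be unknown;
- $\sigma^{-2}$-strongly log-concave distributions, by the Brascamp–Lieb inequality;
- Ising models whose interaction matrix has spectral width at most a constant below one [9].

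**Corollary 1** (Polynomial log-weights). *Fix $\sigma>0$ and a degree $K\ge2$. Let $p$ satisfy Assumption 2, with a denoiser as accurate as in Theorem 2. There is $c=c(K,\sigma)>0$ such that the conclusion of Theorem 2 holds, at cost polynomial in $d/\varepsilon$, in each of the following cases.*

*(a) The base is supported in the ball of radius $\sqrt d$, and*
$$r(x)=\sum_{k=1}^Kd^{1-k/2}\,T_k[x,\dots,x]$$
*for real symmetric multilinear forms $T_k$ of operator norm at most $c$. Here $d\ge1/c$ and $\varepsilon\ge e^{-d/2}$.*

*(b) The base is supported in $[-1,1]^d$, and $r$ is a real polynomial of degree at most $K$. For each $j$, the absolute values of the coefficients of $\partial_jr$ sum to at most $c\,L^{1-K/2}$, where $L=\log(2d/\varepsilon)$.*

*Proof.* Take $\mathcal X$ to be the ball or the cube, and $B=\sqrt d/\sigma$.

For (a), use $\nu=2$, $\eta=\sqrt d/\sigma$ and $a=3C_0\sigma\sqrt d$. Then $N\le d$, so (5) holds. On $\Omega_a$ we have $|\nabla r|\le C(K,\sigma)\,c\sqrt d\le\eta$.

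For (b), use $\nu=\infty$ and $\eta=\sqrt L/\sigma$. Then (5) holds with $a=C(\sigma)\sqrt L$. On $\Omega_a$ we have $\|\nabla r\|\le cL^{1-K/2}(1+a)^{K-1}\le\eta$. ∎

These weights are weak per coordinate but can be large in total. Case (a) allows $\mathrm{KL}(q\|p)$ of order $d$, and includes high-temperature mixed $p$-spin Hamiltonians of bounded degree. For (b), take the uniform base on $\{\pm1\}^d$ and a sum of disjoint cubic monomials. At constant $\varepsilon$, the KL divergence can then be of order $d/\log d$, so rejection sampling from $p$ needs $\exp(\Omega(d/\log d))$ proposals.

## 5. Conclusion

Under bounded denoising uncertainty, a weak weight with enough analytic continuation can be sampled in polynomial time without Hessians or resampling. In the sup norm, the order of the required width cannot be reduced. The results are theoretical: the constants and the degree of the polynomial are not optimized, and the denoiser must be accurate uniformly rather than in mean square. We have not shown that the width is optimal in the Euclidean norm.

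## References

1. H. Kim, T. Lee, H. Kim, G. de Veciana. Efficient weighted sampling via score-based generative models. arXiv:2502.04646.
2. H. Chung, J. Kim, M. McCann, M. Klasky, J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. ICLR, 2023.
3. L. Wu, B. Trippe, C. Naesseth, D. Blei, J. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. NeurIPS, 2023.
4. S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.
5. J. Bruna, J. Han. Provable posterior sampling with denoising oracles via tilted transport. NeurIPS, 2024.
6. A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.
7. A. Moitra, A. Risteski, D. Rohatgi. The tractability landscape of diffusion alignment: regularization, rewards, and computational primitives. arXiv:2605.11361.
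8. Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. NeurIPS, 2025.
9. R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.
10. X. Xu, Y. Chi. Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction. NeurIPS, 2024.
11. N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. SODA, 2024.
12. D. Mikulincer, A. Piana. Stochastic localization with non-Gaussian tilts and applications to tensor Ising models. Preprint, 2024.
13. L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist. Theory Methods, 1989.
14. G. Parisi. On complex probabilities. Phys. Lett. B, 1983.
15. G. Parisi, Y.-S. Wu. Perturbation theory without gauge fixing. Scientia Sinica, 1981.
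16. G. Aarts, E. Seiler, I.-O. Stamatescu. Complex Langevin method: when can it be trusted? Phys. Rev. D, 2010.
17. J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
18. R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

## Appendix A. Related Work

**Sampling through a noised variable.** Bauerschmidt and Bodineau [9] decompose quadratic spin systems into log-concave mixtures of product measures. Bruna and Han [5] sample at a high noise level and then denoise without guidance, and our sampler follows their design. For quadratic weights, their conditions are sharper than ours. Moitra, Risteski and Rohatgi [6, 7] use mixtures of linear tilts for low-dimensional convex log-weights, and need no covariance assumption. Plug-and-play Gibbs samplers [10] accept general weights, but at a fixed noise level they target a blurred weight. Theorem 1 supplies a deconvolution that cancels this blur.

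**Higher-order interactions.** For the uniform base on the hypercube, Glauber dynamics handles weak higher-order interactions [11, 12], and [11] needs only a Hessian bound. Those results use the explicit product structure. Theorem 3 shows that a Hessian bound no longer suffices when the base is known only through an approximate denoiser and a covariance bound.

**Imaginary noise.** Cancelling Gaussian noise with imaginary noise is classical in measurement-error statistics [13]. Recursion (4) is a complex Langevin method in the sense of Parisi [14] and Klauder, and such methods can converge to wrong limits [16]. The order-by-order agreement of Langevin and Gibbs expansions goes back to [15]. Our contribution is a quantitative form of this agreement in high dimension, and its use to obtain a positive deconvolution with uniform relative error.

**Lower bounds.** Hiding mass in a random cap is a standard device; see [18] for a recent example. In Theorem 3 the cap lies inside a set defined by rapid oscillations. The weight reaches this set, but no Gaussian posterior at high noise does.

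## Appendix B. Technical Results

By rescaling, we take $\sigma=1$. In B.1–B.3 we set $\delta=e^{-N}$, $M=\gamma+\sqrt N$ and $C_0=C_1R^2$. The letter $C$ denotes absolute constants independent of $C_1$ and $R$. We choose first $C_1$, and then $R$, sufficiently large. The hypotheses give
$$R^2(M+\eta)\le a/C_1,\qquad d(2+\eta)\le e^N.$$
We use $\|z\|\le|z|\le\sqrt d\,\|z\|$ throughout.

### B.1 Bounds on the Coefficients

Let $W$ be a Brownian motion, and let $\xi$ be the stationary solution of $d\xi_t=-\xi_t\,dt+\sqrt2\,dW_t$. Put
$$\Xi_t=\sup_{u\le t}\|\xi_u\|,\qquad \varrho_t=\min\{R,\ a/(8\Xi_t)\}.$$
Gaussian concentration gives $\mathbb E\|G\|^j\le(CM)^j$ for $j\le4N$. On a unit interval, $\xi_u$ has the law of $e^{-u}W_{e^{2u}}$. Doob's inequality therefore gives $\mathbb E\,\Xi_t^j\le(1+t)(CM)^j$. Consequently, for $j\le4N$,
$$\mathbb E\varrho_t^{-j}\le(2+t)R^{-j},\qquad \mathbb P(\varrho_t<R)\le(1+t)R^{-4N},\qquad \mathbb P\Big(\sup_{u\le1}\|W_u\|\ge \tfrac a{32}\Big)\le R^{-4N}.\tag{7}$$

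For $y\in\Omega_{a/2}$ and $\lambda\in\mathbb C$, consider the equation
$$A_t=\int_0^te^{u-t}\,\nabla r\big(y+\lambda\xi_u+\lambda^2A_u\big)\,du.\tag{8}$$
Recursion (4) discretizes it at $\lambda=i$.

Suppose that $|\lambda|<\varrho_t$ and $\sup_{u\le t}\|A_u\|\le\eta$. Then the argument of $\nabla r$ lies in the convex set $\Omega_{3a/4}$. On that set, Cauchy's estimate makes $\nabla r$ Lipschitz in $\|\cdot\|$ with constant $4\eta/a\le1/(2R^2)$. So the right side of (8) maps such paths to such paths, and contracts the supremum norm by $1/2$.

Picard iteration now gives a solution that is holomorphic in $|\lambda|<\varrho_t$ and satisfies $\|A_t\|\le\eta$. Write $A_t=\sum_jA_{t,j}\lambda^j$. Cauchy's estimate gives
$$\|A_{t,j}\|\le\eta\,\varrho_t^{-j}.\tag{9}$$

**Lemma 1.** *Put $c_{2n}=\nabla V_n(y)$ and $c_{2n+1}=0$. For $y\in\Omega_{a/2}$, $j\le2N$ and $t\ge0$,*
$$\|\mathbb EA_{t,j}-c_j\|\le C\eta(1+t)e^{-t/2}R^{-j}.$$

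*Proof.* **Convergence.** Fix $u\in[0,1]$. Let $A'$ solve the same equation with the same noise, but started from zero at time $u$. By stationarity, the coefficients of $A'_{t+u}$ have the law of those of $A_t$. For $|\lambda|<\varrho_{t+u}$, Grönwall's inequality gives $\|A_{t+u}-A'_{t+u}\|\le\eta e^{-t/2}$. By Cauchy's estimate and (7),
$$\|\mathbb EA_{t+u,j}-\mathbb EA_{t,j}\|\le\eta(3+t)e^{-t/2}R^{-j}.$$
Summing over unit intervals shows that $\mathbb EA_{t,j}$ converges at the stated rate.

**Identification of the limit.** Work in the algebra $\mathcal A=\mathbb C[\lambda]/(\lambda^{2N+1})$. By Taylor expansion, $\phi(\zeta)=\nabla r(y+\lambda\zeta)$ and $e^{r(y+\lambda\zeta)}$ are polynomials in $\zeta$ with coefficients in $\mathcal A$. The $\mathcal A^d$-valued process $\zeta_t=\xi_t+\lambda A_t$ satisfies
$$d\zeta_t=(-\zeta_t+\lambda\phi(\zeta_t))\,dt+\sqrt2\,dW_t.$$
All moments of its coefficients are bounded uniformly in $t$. This follows from (8) by induction and Minkowski's inequality, because the coefficient of $\lambda^j$ in the integrand is a polynomial in $\xi_u$ and the $A_{u,l}$ with $l\le j-2$.

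On polynomials over $\mathcal A$, define
$$\mathcal L_0=\Delta-\zeta\cdot\nabla,\qquad \mathcal L=\mathcal L_0+\lambda\phi\cdot\nabla,\qquad \langle f\rangle=\frac{\mathbb E[f(G)e^{r(y+\lambda G)}]}{\mathbb E[e^{r(y+\lambda G)}]}.$$
The denominator is invertible in $\mathcal A$. Gaussian integration by parts gives $\langle\mathcal L\psi\rangle=0$ for every polynomial $\psi$.

By expansion in Hermite polynomials, any polynomial $f$ can be written as
$$f=c+\mathcal L_0\psi_0=c+\mathcal L\psi_0-\lambda\phi\cdot\nabla\psi_0,\qquad c\in\mathcal A.$$
Apply the same step to $\phi\cdot\nabla\psi_0$, and repeat. The procedure terminates because $\lambda$ is nilpotent. Hence $f$ is a constant plus $\mathcal L\psi$ for a polynomial $\psi$, and the constant must be $\langle f\rangle$. Itô's formula gives
$$\frac1T\int_0^T\mathbb Ef(\zeta_t)\,dt-\langle f\rangle=\frac{\mathbb E\psi(\zeta_T)-\mathbb E\psi(\zeta_0)}T\longrightarrow0.$$
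Apply this to the coordinates of $\phi$. Since $\int_0^T(\phi(\zeta_t)-A_t)\,dt=A_T$, the limit of $\mathbb EA_t$ is $\langle\phi\rangle$.

Finally, as formal series, $\mathbb Ee^{r(y+\lambda G)}=e^{\lambda^2\Delta/2}e^r(y)$. This solves the heat equation in $s=\lambda^2$, so by (3) its logarithm is $\sum_nV_n(y)\lambda^{2n}$. Differentiating in $y$ gives $\langle\phi\rangle=\sum_n\nabla V_n(y)\lambda^{2n}$. ∎

Taking $t=0$ in Lemma 1, and then using Cauchy's estimate, we obtain for $n\le N$
$$\|\nabla V_n\|\le C\eta R^{-2n}\ \text{ on }\Omega_{a/2},\qquad \|\nabla^2V_n\|_{\rm op}\le\frac{C\eta}aR^{-2n}\ \text{ on }\Omega_{a/4}.\tag{10}$$
Here the operator norm is the one induced by $\|\cdot\|$.

### B.2 Proof of Theorem 1

**Part 2.** At real points, $\nabla^2V_n$ is real and symmetric, and its eigenvalues are bounded in absolute value by any induced norm. Summing (10) gives the bound $C\eta/a\le1/4$.

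**Part 1.** Let $V(y,s)=\sum_{n\le N}s^nV_n(y)$ for $|s|\le1$, so that $V(\cdot,0)=r$ and $V(\cdot,-1)=\tilde r$. By (3),
$$\mathcal R:=\partial_sV-\tfrac12\Delta V-\tfrac12|\nabla V|^2=-\tfrac12s^N\Delta V_N-\tfrac12\!\!\sum_{\substack{j,k\le N\\ j+k\ge N}}\!\!s^{j+k}\,\nabla V_j\cdot\nabla V_k.$$
On $D_{a/4}$, the bounds (10) give
$$\|\nabla V\|\le C\eta\le a/32,\qquad |\mathcal R|\le Cd(1+\eta^2)(N+1)^2R^{-2N}\le\delta/4.$$

Fix $x\in\mathcal X$. Let $U_t=x+W_t$, and let $\tau$ be its exit time from $D_{a/4}$. Let $\mathbb Q$ be the Girsanov change of measure that adds the bounded drift $\nabla V(U_t,-t)$ up to time $1\wedge\tau$. By Itô's formula, on $\{\tau>1\}$,
$$e^{\tilde r(U_1)}=w(x)\,\frac{d\mathbb Q}{d\mathbb P}\,\exp\Big(-\int_0^1\mathcal R(U_t,-t)\,dt\Big).$$
Under $\mathbb Q$, the drift bound and (7) show that $U$ stays in $D_{a/16}$ with probability at least $1-\delta/4$. Therefore, for $b\in\{a/16,a/8\}$, the quantity
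$$J_b=\mathbb E\big[e^{\tilde r(U_1)};\ \tau>1,\ U_1\in D_b\big]$$
satisfies $e^{-\delta/4}(1-\delta/4)\le J_b/w(x)\le e^{\delta/4}$.

It remains to remove the condition $\tau>1$. Given $U_1\in D_b$, the path is the segment from $x$ to $U_1$ plus the independent bridge $W_t-tW_1$. The segment lies in $D_b$ by convexity. By (7), the conditional probability of $\tau>1$ is at least $1-\delta/4$. Removing the condition thus multiplies $J_b$ by a factor between $1$ and $(1-\delta/4)^{-1}$. We conclude that
$$\Big|\frac{\mathbb E[(e^{\tilde r}\mathbf 1_{D_b})(x+G)]}{w(x)}-1\Big|\le\delta,\qquad b\in\{a/16,\ a/8\}.\tag{11}$$

**Part 3.** Let $\mathcal G=\{\varrho_S=R\}$, and take $\lambda=i$ in (8). Note that $\sum_{j\le2N}c_ji^j=\nabla\tilde r(y)$.

On $\mathcal G$, (9) bounds the sum of the terms with $j>2N$ by $\eta R^{-2N}$. For $j\le2N$, the Cauchy–Schwarz inequality, (7) and (9) give
$$\mathbb E\big[\|A_{S,j}\|\mathbf 1_{\mathcal G^c}\big]\le\eta(2+S)R^{-j-2N}.$$
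Combining these bounds with Lemma 1 and $e^{-S/2}\le R^{-2N}$,
$$\big\|\mathbb E[A_S\mathbf 1_{\mathcal G}]-\nabla\tilde r(y)\big\|\le C\eta(2+S)R^{-2N}.$$

Now couple (4) with (8) by setting $\hat\xi_k=\xi_{kh}$. We always have $\|\hat A_k\|\le\eta$. On $\mathcal G$, all evaluation points lie in $\Omega_{3a/4}$, where $\nabla r$ is $\frac12$-Lipschitz. Within one step, $A$ moves by at most $2\eta h$, and $\xi$ moves by at most $\sqrt{2dh}$ in expected norm. Hence $e_k=\mathbb E[\|\hat A_k-A_{kh}\|\mathbf 1_{\mathcal G}]$ satisfies
$$e_{k+1}\le\rho e_k+\tfrac12(1-\rho)\big(e_k+\sqrt{2dh}+2\eta h\big).$$
It follows that $e_k\le\sqrt{2dh}+2\eta h$. The event $\mathcal G^c$ contributes at most $\eta(1+S)R^{-4N}$ to $\mathbb E\hat A_{S/h}$.

Averaging $1/h$ runs leaves a root mean square fluctuation of at most $\eta\sqrt{dh}$. Since $\nabla\tilde r(y)$ is real,
$$\mathbb E|\hat g(y)-\nabla\tilde r(y)|\le\sqrt d\Big(C\eta(2+S)R^{-2N}+\sqrt{2dh}+2\eta h+\eta\sqrt h\Big)\le Ce^NR^{-N/2}\le\delta.\qquad∎$$

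### B.3 Proof of Theorem 2

Here $\delta\le\varepsilon/20$, $B\le e^N$ and $\varepsilon_{\rm sc}=\varepsilon^2/(20\sqrt d)$.

**The intermediate distribution.** Let $\pi\propto\tilde w\,p_1$, and let $\mathsf K$ be the kernel $y\mapsto p(\cdot\mid y)$. On $D$,
$$\nabla\log\pi(y)=F(y)-y,\qquad F=m_1+\nabla\tilde r.$$
By (1), Assumption 2 and Part 2 of Theorem 1, $F$ is $\frac34$-Lipschitz in the Euclidean norm. So $\pi$ is strongly log-concave, and in particular normalizable. Integrating (11) against $p$ gives
$$\operatorname{TV}(\pi\mathsf K,q)\le2\delta,\qquad \pi(D_{a/16})\ge1-2\delta.\tag{12}$$

The set $D$ is convex and contains the origin, so integration by parts along rays gives $\mathbb E_\pi[Y\cdot(Y-F(Y))]\le d$. Also $y\cdot(y-F(y))\ge\frac14|y|^2-|F(0)||y|$. Hence
$$\mathbb E_\pi|Y|\le C\big(B+\sqrt d\,(1+\eta)\big)\le Ce^N.\tag{13}$$

**The guided stage.** Let $Y$ solve $dY_t=(F(Y_t)-Y_t)\,dt+\sqrt2\,dW_t$ with $Y_0\sim\pi$, killed on leaving $D$. This killed gradient diffusion is symmetric with respect to $\pi$. Its sub-probability law at any time is therefore at most $\pi$.

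Drive $\xi$ and the Gaussian increments of (6) by the same $W$, and put $\mathcal E=\{Y_0\in D_{a/16},\ \varrho_S=R\}$. By (7) and (12), $\mathbb P(\mathcal E^c)\le3\delta$. Until it is killed,
$$Y_t=e^{-t}Y_0+\int_0^te^{u-t}m_1(Y_u)\,du+\int_0^te^{u-t}\nabla\tilde r(Y_u)\,du+\big(\xi_t-e^{-t}\xi_0\big).$$
Since $m_1$ takes values in $\mathcal X$, on $\mathcal E$ the first two terms sum to a point of $D_{a/16}$. The other terms have total norm at most $C\eta+a/(4R)\le a/32$. So $Y$ survives until time $S$ on $\mathcal E$. The same decomposition of (6), with $\|\hat g\|\le\eta$ and $\varepsilon_{\rm sc}\le1$, shows that $\hat Y_k\in D$ on $\mathcal E$.

Let $f_k=\mathbb E[|\hat Y_k-Y_{kh}|\mathbf 1_{\mathcal E}]$. By (13), for $t\in[kh,(k+1)h]$,
$$\mathbb E\big[|Y_t-Y_{kh}|\mathbf 1_{\mathcal E}\big]\le\sqrt{2dh}+Ce^Nh\le Ce^NR^{-N}.$$
Using Part 3 of Theorem 1 conditionally on $\hat Y_k$,
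$$f_{k+1}\le\rho f_k+(1-\rho)\big(\tfrac34f_k+Ce^NR^{-N}+\delta+\varepsilon_{\rm sc}\big).$$
Since $1-\frac14(1-\rho)\le e^{-h/8}$,
$$f_{S/h}\le Ce^N\big(e^{-S/8}+R^{-N}\big)+4\delta+4\varepsilon_{\rm sc}\le5\delta+4\varepsilon_{\rm sc}.$$

For measurable $0\le\varphi\le1$, we have $\nabla\mathsf K\varphi(y)=\operatorname{Cov}_{p(\cdot\mid y)}(\varphi(X),X)$. This has norm at most $1/2$ by Assumption 2. The law of $Y_S$ restricted to $\mathcal E$ is at most $\pi$ and has mass $\mathbb P(\mathcal E)$. Therefore
$$\operatorname{TV}\big(\operatorname{Law}(\hat Y_{S/h})\mathsf K,\ \pi\mathsf K\big)\le3\delta+\tfrac12(5\delta+4\varepsilon_{\rm sc}).\tag{14}$$

**The unguided stage.** This step is the standard martingale argument; see [17]. Fix $y$, draw $X\sim p(\cdot\mid y)$, and set $\theta_t=y+tX+W_t$. Then
$$\mu_t:=\mathbb E[X\mid\theta_{[0,t]}]=m_{(1+t)^{-1/2}}\big(\theta_t/(1+t)\big)$$
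is a martingale, and $d\theta_t=\mu_t\,dt+d\widetilde W_t$ for a Brownian motion $\widetilde W$. This is the unguided backward diffusion in rescaled coordinates.

The algorithm runs the Euler scheme for this equation, with step $h$ and denoiser $\hat m$, until $T=d/\varepsilon^2$. It returns $(\theta_T-y)/T$. For the exact process, this vector has law $p(\cdot\mid y)*\mathcal N(0,I/T)$. By Girsanov's theorem and orthogonality of martingale increments, the KL divergence of the exact path law from the Euler path law is at most
$$\int_0^T\mathbb E|\mu_t-\mu_{h\lfloor t/h\rfloor}|^2\,dt+T\varepsilon_{\rm sc}^2\le h\operatorname{Tr}\operatorname{Cov}_{p(\cdot\mid y)}(X)+T\varepsilon_{\rm sc}^2\le\frac{\varepsilon^2}{200}.$$
By Pinsker's inequality, this stage adds at most $\varepsilon/20$ in total variation, uniformly in $y$. Together with (12) and (14), the total error is less than $\varepsilon$.

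The algorithm makes $O((S+T)/h)$ denoiser calls and $S^2/h^3$ gradient calls. Both numbers are $e^{O(N)}$, and each call comes with $O(d)$ arithmetic operations. ∎

### B.4 Proof of Theorem 3

**The weight.** Put $\kappa=576$ and $s_0=1/(32\kappa)$. With a large absolute constant $C_2$, set
$$\omega=C_2\big(a+\sqrt{\log(1/\eta)}\big),\qquad \beta=\frac{\eta e^{-\omega a}}\omega,\qquad H=\frac{\beta^2d}{64\omega^2},\qquad b=\sqrt{H/\kappa}.$$
Then $\omega^2\ge32$, $\beta\le0.1$ and $e^{-s_0\omega^2/2}\le\beta/16$. By enlarging the constant $C$ in the theorem, we may assume that $H/\Theta$ exceeds any prescribed absolute constant. The same then holds for $H$, and hence for $b$, $\beta^2d$ and $d$.

Let $\Psi(x)=\sum_j\cos(\omega x_j)$ and $r=\beta\Psi$. On the strip of width $a$, $|\partial_jr|\le\beta\omega e^{\omega a}=\eta$. So Assumption 1 holds.

**The bases.** Let $p^0=\mathcal N(0,I/4)$. For $v\in\{\pm d^{-1/2}\}^d$, define $p^v\propto e^{F_v}p^0$, where
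$$F_v(x)=\min\Big\{H,\ \ \kappa(v\cdot x-b)_+^2,\ \ \frac{(\Psi(x)-\beta d/8)_+^2}{\omega^2d},\ \ (2\sqrt d-|x|)_+^2\Big\}.$$
Each entry of the minimum becomes concave after subtracting $\kappa|x|^2$. This is clear for the first two. The third has Hessian at most $4I$, because $\Psi\le d$, $|\nabla\Psi|^2\le\omega^2d$ and $\nabla^2\Psi\preceq\omega^2I$. The fourth is the squared distance to a closed set. Hence $F_v-\kappa|x|^2$ is concave.

Define the cap $\mathcal C_v=\{x:|x|\le3\sqrt d,\ v\cdot x>b/2\}$. For fixed $x$ and uniform $v$, Hoeffding's inequality gives
$$\mathbb P_v(x\in\mathcal C_v)\le e^{-b^2/72}.\tag{15}$$

**The conditional laws.** At any query, the conditional law under $p^0$ is $P=\mathcal N(\mu,sI)$ for some $\mu$ and some $s\le1/4$. Under $p^v$, it is proportional to $e^{F_v}P$. We claim that
$$P(F_v>0)\le e^{-4H}\qquad\text{if } s\ge s_0\ \text{ or }\ \mu\notin\mathcal C_v.\tag{16}$$
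There are three cases.

- If $s\ge s_0$, each cosine has mean at most $e^{-s_0\omega^2/2}\le\beta/16$. Hoeffding's inequality gives $P(\Psi>\beta d/8)\le e^{-\beta^2d/512}\le e^{-4H}$.
- If $s<s_0$ and $|\mu|>3\sqrt d$, then $P(|x|<2\sqrt d)\le e^{-d/(2s_0)}\le e^{-4H}$.
- If $s<s_0$ and $v\cdot\mu\le b/2$, then $P(v\cdot x>b)\le e^{-b^2/(8s_0)}=e^{-4H}$.

We have $0\le e^{F_v}-1\le e^H\mathbf 1_{\{F_v>0\}}$. When (16) applies, the Cauchy–Schwarz inequality shows that the conditional mean under $p^v$ is within $\sqrt s\,e^{-H}$ of $\mu$. It also shows that the conditional covariance is at most $s(1+\sqrt3e^{-H})I\preceq2sI$.

When $s<s_0$, the conditional law is $(1/s-2\kappa)$-strongly log-concave for every $\mu$. By the Brascamp–Lieb inequality, its covariance is again at most $2sI$. Since $2s\le1/2$ and $0\notin\mathcal C_v$, Part 1 follows.

**The target lies in the cap.** Let $q^0\propto wp^0$, which is a product of identical even factors. The target is $q^v=e^{F_v}q^0/Z$. To bound $Z$ from below, consider the product measure $Q\propto e^{24b\,v\cdot x}q^0$.

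Any exponential tilt of a factor of $q^0$ has density between $e^{-2\beta}$ and $e^{2\beta}$ relative to a Gaussian of variance $1/4$. Its variance therefore lies in $[1/8,1/2]$. Integrating in the tilt parameter gives
$$\mathbb E_Q[v\cdot x]\ge3b,\qquad \operatorname{Var}_Q(v\cdot x)\le\tfrac12,\qquad \mathbb E_Q|x|^2\le0.51d,\qquad \mathrm{KL}(Q\|q^0)\le144b^2=H/4.$$

Under any Gaussian of variance $1/4$, the function $\cos(\omega x_j)$ has mean at least $-\beta/16$ and variance at least $0.49$. After tilting by $e^{t\cos(\omega x_j)}$ with $0\le t\le\beta$, its variance is at least $0.49e^{-0.2}\ge0.4$. Integrating over $t$ gives $\mathbb E_Q\Psi\ge\beta d/3$.

The coordinates under $Q$ are independent and have bounded fourth moments. By Chebyshev's inequality, the three conditions
$$v\cdot x\ge2b,\qquad \Psi(x)\ge\beta d/4,\qquad |x|\le\sqrt d$$
hold together with $Q$-probability at least $1/2$. They imply $F_v=H$. The Gibbs variational inequality now gives
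$$\log Z\ge\mathbb E_QF_v-\mathrm{KL}(Q\|q^0)\ge H/4.$$
Hence $q^v(F_v=0)\le e^{-H/4}$. Wherever $F_v>0$, we have $v\cdot x>b$ and $|x|<2\sqrt d$. As $b$ and $d$ are large, it follows that
$$\big(q^v*\mathcal N(0,\varsigma^2I)\big)(\mathcal C_v)\ge0.9\qquad\text{for all }\varsigma\le1/2.\tag{17}$$

**The algorithm misses the cap.** Define a denoiser for $p^v$ that returns $\mu$ when $\mu\notin\mathcal C_v$, and the exact conditional mean otherwise. By (16), it has accuracy $e^{-H}\le e^{-\Theta}$.

Run the algorithm with the exact denoiser of $p^0$. The means $\mu$ of its queries and its output are then independent of $v$. By (15), the probability that any of them lies in $\mathcal C_v$, averaged over $v$, is at most
$$(e^\Theta+1)\,e^{-b^2/72}\le0.1.$$
Fix a $v$ for which this probability is at most $0.1$. Outside that event, the run with the denoiser for $p^v$ is identical, and its output is not in $\mathcal C_v$. Comparing with (17) gives total variation distance at least $0.8$. ∎
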